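# Calibrated Prediction Before and After Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting can calibrate a classifier's confidence to a shifted target distribution, but it may destroy calibration on the source. We ask how many source labels are needed for one forecaster to be calibrated on both, without losing accuracy on either. We consider binary outcomes, randomized forecasters, and known importance weights bounded by $U\ge2$. On each distribution we require calibration error at most $\varepsilon$ and a Brier score within $\alpha$ of the best in a finite reference class. For small $\varepsilon$ and $\varepsilon^2\le\alpha\le1$, we show that
$$
\frac1{\varepsilon^2}\left(\frac U{\sqrt\alpha}+\sqrt{\frac U\varepsilon}\right)
$$
labels are necessary and sufficient, up to logarithmic factors, and we give an efficient algorithm. In particular, when $\alpha\le U\varepsilon$, serving both distributions costs essentially no more than serving the target alone. Three distributions are harder than two. Calibration on a source and two targets requires $\Omega(\varepsilon^{-2.51})$ labels, even with known weights in $[1/2,3/2]$ and no accuracy requirement.

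## 1 Introduction

A confidence estimate can be trusted only on the distributions where it is calibrated. Park et al. (2020) study how to move this property from a source distribution $p$ to a covariate shifted target $q$. They estimate the importance weight $w=q/p$ with a source-discriminator and use it to reweight temperature scaling.

However, a deployed system seldom leaves the source behind. A robot returns to its old environment, and a new hospital is served alongside the old one. Park et al. note that good behavior in the absence of shift is desirable. In fact, their training objective weights examples by an estimate of $w+\frac12$, which corresponds to the mixture $(p+2q)/3$. But calibration on a mixture does not imply calibration on its components, as the constant forecast of the mixture's base rate shows.

We consider the problem of learning one forecaster that is calibrated and accurate on both $p$ and $q$. The forecaster is not told which distribution produced its input. For binary outcomes, randomized forecasters, known weights $w\le U$ with $U\ge 2$, and small $\varepsilon$, our results include the following worst-case label complexities.

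| Requirement, each with tolerance $\varepsilon$ | Source labels |
|---|---|
| Calibration on $p$ and $q$ | $\tilde\Theta(U\varepsilon^{-2}+\sqrt U\,\varepsilon^{-5/2})$ |
| Calibration and accuracy on $q$ alone | $\tilde\Theta(U\varepsilon^{-5/2})$ |
| Calibration and accuracy on $p$ and $q$ | $\tilde\Theta(U\varepsilon^{-5/2})$ |
| Calibration on $p,q_1,q_2$, with weights in $[\frac12,\frac32]$ | $\Omega(\varepsilon^{-2.51})$ |

The difficulty is that a bin is calibrated on both distributions only if the outcome and the weight are uncorrelated within it. Narrow bins reduce this correlation, but each bin costs labels. We show that $O(B)$ bins, chosen using both a score and the weight, leave an error of only $O(B^{-2}\log B)$. The proof uses the fact that a single weight is one-dimensional. With two weights, a self-similar configuration in the plane forces polynomially more bins.

Our contributions are: (i) a bound on the error of binning a score for two distributions at once (Section 4), (ii) an efficient algorithm based on this bound, which also tolerates estimated weights (Section 5), and (iii) a lower bound that matches it up to logarithms, together with a separation between two and three distributions (Section 6).

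## 2 Related Work

**Calibration.** Fitting a score and then binning it is a standard way to recalibrate on one distribution (Kumar et al., 2019). The resulting loss of sharpness is studied by Sun et al. (2023). Hu et al. (2026) give optimal online recalibration with calibration error $\varepsilon$ and excess loss $\varepsilon^2$.

**Domain adaptation.** Park et al. (2020), Pampari and Ermon (2020), and Gupta et al. (2020) use importance weights to calibrate on the target. Wald et al. (2021) propose calibration on several domains as a route to out-of-domain generalization. These works do not determine the label complexity of calibrating on a source and a target together.

**Multicalibration.** Our calibration requirement is multicalibration (Hébert-Johnson et al., 2018) with the real-valued weights $1$ and $w$; see Kim et al. (2022) for the connection to covariate shift. For fixed $U$, the best published bound we know of is the general $\tilde O(\varepsilon^{-3})$ (Collina et al., 2026; Noarov and Roth, 2026). Collina et al. show that this is tight for polylogarithmically many groups. They also note that constantly many *binary* groups need only about $\varepsilon^{-2}$ labels.

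The closest work concerns calibrated multiaccuracy, which here would mean calibration on $p$ and a correct *average* forecast on $q$. Gibbs and Tibshirani (2025) prove an $\Omega(\varepsilon^{-5/2})$ lower bound for it. Lu et al. (2026) extend this bound to randomized forecasters and match it up to logarithms. We follow their template of learning a score against tests that anticipate a later binning step. Their binning cancels errors by equalizing one coefficient across the intervals of a grid. That coefficient depends on the distribution, so two distributions need a different argument. Our two-domain lower bound adapts the hard family of these two papers to obtain the dependence on $U$ and $\alpha$.

## 3 Problem Formulation

**Calibrated prediction.** Let $x\in\mathcal X$ be the covariate and $y\in\{0,1\}$ the outcome. When recalibrating a given multi-class classifier, $y$ indicates whether its prediction is correct. A *forecaster* $\hat f$ maps $x$ to a distribution on $[0,1]$, from which the forecast $v$ is drawn. For a distribution $r$ of $(x,y)$, the expected calibration error and the Brier score are
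$$
\mathrm{ECE}_r(\hat f)=\mathbb E_r\big|\mathbb E_r[y\mid v]-v\big|=\sup_{|\varphi|\le1}\mathbb E_r[\varphi(v)(y-v)],
\qquad
\mathrm{Br}_r(\hat f)=\mathbb E_r(v-y)^2 .
$$

Let $\mathcal F$ be a nonempty finite class of reference forecasters $f:\mathcal X\to[0,1]$, such as the classifier's confidence at each temperature in a fine grid. We call $\hat f$ *$(\varepsilon,\alpha)$-good on $r$* if
$$
\mathrm{ECE}_r(\hat f)\le\varepsilon
\qquad\text{and}\qquad
\mathrm{Br}_r(\hat f)\le\min_{f\in\mathcal F}\mathrm{Br}_r(f)+\alpha .
$$
Taking $\alpha=1$ removes the second requirement.

**Calibrated prediction before and after the shift.** We assume that $p(y\mid x)=q(y\mid x)$ and that $w(x)=q(x)/p(x)$ exists. From i.i.d. source examples, we want a forecaster that is good on both $p$ and $q$. The best reference may differ between the two. Since ECE is convex in $r$ and the Brier score is linear in $r$, such a forecaster is also good on every mixture of $p$ and $q$.

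Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

## 4 Upper Bound on the Binning Error

We first consider an idealized problem in which a score $t$ plays the role of the outcome and $z$ is a rescaled importance weight.

### 4.1 Binning Rules

Let $(t,z)\in[0,1]^2$ have a finitely supported distribution. Fix an integer $B\ge2$ and let $h=1/B$. Choose knots $0=u_0<\dots<u_N=1$ consisting of the multiples of $h$ and the $jh$-quantiles of $t$ for $0<j<B$. Then $N\le2B$. Each *strip* $\{u_{i-1}<t<u_i\}$ has width at most $h$ and probability at most $h$.

A *plan* for a strip partitions the $z$-axis $[0,1]$ into at most three intervals and assigns an index in $\{0,\dots,N\}$ to each. A *rule* draws one plan for each strip, independently of $(t,z)$, and outputs the resulting index $J$. If $t=u_j$, it outputs $J=j$. The error of a rule is
$$
\Phi=\sum_{j}\Big(\big|\mathbb E[(t-u_j)\mathbf 1_{J=j}]\big|+\big|\mathbb E[z(t-u_j)\mathbf 1_{J=j}]\big|\Big)+\mathbb E(t-u_J)^2 .
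$$
We identify plans that agree on the support of $z$. Minimizing $\Phi$ is then a linear program of size polynomial in $B$ and the size of the support.

### 4.2 Duality

Writing each absolute value as a maximum gives
$$
\Phi=\max_{\ell_0,\dots,\ell_N}\ \mathbb E\big[\ell_J(z)(t-u_J)+(t-u_J)^2\big],\tag{1}
$$
where $\ell_j(z)=\theta_j+s_jz$ and $\theta_j,s_j\in[-1,1]$. The expectation is affine in these coefficients and affine in the probabilities of the plans. By the minimax theorem, it suffices to fix $\ell_0,\dots,\ell_N$ and find plans that make it small.

Call $z$ *free* for strip $i$ if
$$
\ell_j(z)\le-(i-j)h\qquad\text{for some }j<i.\tag{2}
$$
In this strip, $0<t-u_j\le(i-j)h$. Assigning a free $z$ to such an index $j$ therefore makes the integrand of (1) nonpositive. We assign every other $z$ to index $i$.

This assignment can be made by a plan. For each $j$, the solution set of (2) in $[0,1]$ is empty or is an interval containing $0$ or $1$. The longest interval of each kind together cover all free values, and what remains is an interval.

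Let $\gamma_i$ be the maximum of $0$ and the values $-\ell_i(z)$ over support values $z$ that are not free for strip $i$. Then $\gamma_i\le2$, and in strip $i$ the integrand is at most $h\gamma_i+h^2$. The integrand vanishes at the knots. Hence the expectation in (1) is at most
$$
h^2\Big(1+\sum_i\gamma_i\Big).\tag{3}
$$

### 4.3 Summing over Strips

Call $i$ *active* if $\gamma_i>0$, and let $z_i$ attain $\gamma_i$. If $i<k$ are active, then $z_k$ is not free for strip $k$, so $\ell_i(z_k)>-(k-i)h$. Subtracting $\ell_i(z_i)=-\gamma_i$ gives
$$
s_i(z_k-z_i)\ge\gamma_i-(k-i)h.\tag{4}
$$

Let $L=\lceil\log_2B\rceil$. We divide the active indices into $2L+1$ classes. One class has $|s_i|\le2^{-L}$. Each other class has $\pm s_i\in(\lambda,2\lambda]$ for a fixed sign and a fixed $\lambda\in\{2^{-1},\dots,2^{-L}\}$. Within a class, we apply (4) to each member $i$ except the last, taking $k$ to be the next member.

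In the first class, $\gamma_i\le h+(k-i)h\le2(k-i)h$. These terms sum to at most $2Nh\le4$. In any other class,
$$
\pm(z_k-z_i)\ge\frac{\gamma_i}{2\lambda}-\frac{(k-i)h}{\lambda}.
$$
The left sides telescope to at most $1$, so these $\gamma_i$ sum to at most $2\lambda+2Nh\le5$. Adding the last member of each class gives $\sum_i\gamma_i\le7(2L+1)$. Together with (3), this proves the following.

**Lemma 1.** *For every finitely supported distribution on $[0,1]^2$ and every integer $B\ge2$, some rule has $\Phi\le CB^{-2}\log B$. Such a rule can be found by linear programming.*

## 5 Algorithm

The algorithm learns a score from $n$ labeled source examples. It then bins the score using $n$ further source examples, which need no labels.

We assume $U\ge2$, $0<\varepsilon\le1$, $\varepsilon^2\le\alpha\le1$ and $0<\delta\le\frac12$. The algorithm is given a weight estimate $\hat w:\mathcal X\to[0,U]$, fixed independently of both samples, whose error $\Delta=\mathbb E_p|\hat w-w|$ is at most $1$. For a sufficiently large universal constant $C_1$, we assume
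$$
n\ge\frac{C_1}{\varepsilon^2}\left(\frac U{\sqrt\alpha}+\sqrt{\frac U\varepsilon}\right)\log^{3/2}\frac{n|\mathcal F|}{\delta}.\tag{5}
$$
In particular, $n\ge\max\{U,\varepsilon^{-2}\}$. Let $G=\{0,1/n,\dots,1\}$.

### 5.1 Learning a Score

This step is standard. It combines Foster's (1999) randomization between neighboring forecasts with the multiplicative update of Cesa-Bianchi et al. (2007), in the style of defensive forecasting (Vovk et al., 2005). We prove the form that we need.

Let $\Psi$ be a finite family of tests $\psi:\mathcal X\times G\to[-\frac12,\frac12]$. Before seeing example $(x_i,y_i)$, we choose a distribution $\pi_i(x)$ on $G$ for each $x$. Define
$$
Z_i(\psi)=\mathbb E_{t\sim\pi_i(x_i)}[\psi(x_i,t)(y_i-t)],\qquad W_i(\psi)=\prod_{j<i}(1+Z_j(\psi)).
$$
To choose $\pi_i(x)$, let $A(t)$ be the average of $\psi(x,t)$ over $\Psi$ with weights proportional to $W_i(\psi)$.

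- If $A(0)\le0$, output $0$.
- Otherwise, if $A(1)\ge0$, output $1$.
- Otherwise, there are neighbors $t'<t''$ in $G$ with $A(t')>0\ge A(t'')$. Mix them so that $\mathbb E A(t)=0$.

In each case, $\mathbb E[A(t)(y-t)]\le1/n$ for both values of $y$. Thus $\sum_\psi W_i(\psi)$ grows by a factor of at most $1+1/n$ per round, and $W_{n+1}(\psi)\le e|\Psi|$ for every $\psi$.

Let $\mathbb E_i$ denote expectation given the first $i-1$ examples. For each $\psi$, the product $\prod_i\big((1+Z_i)^{-1}/\mathbb E_i(1+Z_i)^{-1}\big)$ has mean one. By Markov's inequality, with probability at least $1-\delta/2$ all of these products are at most $2|\Psi|/\delta$. Since $(1+Z)^{-1}\le1-Z+2Z^2$ for $Z\ge-\frac12$, on this event
$$
\frac{\delta}{2e|\Psi|^2}\le\prod_i\mathbb E_i(1+Z_i)^{-1}\le\exp\Big(-\sum_i\mathbb E_i[Z_i-2Z_i^2]\Big).
$$
On a new input $x$, the score $t$ is drawn from $\pi_i(x)$ with $i$ uniform in $\{1,\dots,n\}$. Using $Z_i^2\le\mathbb E_{t\sim\pi_i(x_i)}\psi(x_i,t)^2$, we obtain the following.

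**Lemma 2.** *With probability at least $1-\delta/2$, every $\psi\in\Psi$ satisfies*
$$
\mathbb E_p[\psi(x,t)(y-t)]\le2\,\mathbb E_p[\psi(x,t)^2]+\frac1n\log\frac{2e|\Psi|^2}{\delta}.
$$

### 5.2 Weight Bands and Tests

Let $\omega(x)$ be $\hat w(x)$ rounded down to a multiple of $1/n$. Divide $\mathcal X$ into *bands*
$$
\mathcal X_0=\{\omega\le1\},\qquad\mathcal X_k=\{2^{k-1}<\omega\le2^k\}\quad(1\le k\le\lceil\log_2U\rceil),
$$
and set $z=\omega/2^k$ on $\mathcal X_k$. A *rectangle* is a set $R=\{(x,t):\omega(x)\in I,\ t\in I'\}\subseteq\mathcal X\times G$, where $I$ and $I'$ are intervals. There are polynomially many rectangles in $n$.

We apply Lemma 2 to the tests
$$
\kappa\,m\mathbf 1_R,\qquad\tfrac12m\mathbf 1_R(t-v),\qquad\tfrac14(f-t),\qquad\tfrac14\tfrac{\omega}{U}(f-t).
$$
Here $R$ ranges over rectangles, $m\in\{1,z\}$, $v\in G$, $f\in\mathcal F$, and $\kappa=\pm2^{-j}$ with $1\le j\le\lceil\log_2n\rceil$. The last term in Lemma 2 is at most $\tau=C_0\log(n|\mathcal F|/\delta)/n$ for a universal constant $C_0\ge1$.

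For the first tests, choose $|\kappa|$ within a factor of two of $\min\{\frac12,\sqrt{\tau/p(R)}\}$. This gives
$$
\big|\mathbb E_p[m\mathbf 1_R(y-t)]\big|\le C\big(\sqrt{p(R)\tau}+\tau\big).\tag{6}
$$
For the remaining tests, use the identity $(v-y)^2-(t-y)^2=(t-v)^2+2(t-v)(y-t)$, and the same identity with $f$ in place of $v$. This gives
$$
\mathbb E_p\big[m\mathbf 1_R\big((v-y)^2-(t-y)^2\big)\big]\le3\,\mathbb E_p[\mathbf 1_R(t-v)^2]+4\tau,\tag{7}
$$
$$
\mathbb E_p\big[(t-y)^2-(f-y)^2\big]\le8\tau,\qquad\mathbb E_p\big[\omega\big((t-y)^2-(f-y)^2\big)\big]\le8U\tau.\tag{8}
$$

Next, draw an independent score for each unlabeled example, and let $\hat{\mathbb E}$ denote the empirical mean. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
$$
|\hat{\mathbb E}g-\mathbb E_pg|\le C\big(\sqrt{\tau\,\mathbb E_pg}+\tau\big)\tag{9}
$$
for all of the functions $g=m\mathbf 1_R$, $g=mt\mathbf 1_R$ and $g=\mathbf 1_R(t-v)^2$. In particular, each of $\hat{\mathbb E}g$ and $\mathbb E_pg$ is at most twice the other plus $C\tau$. From now on, we work on the event that (6)–(9) hold.

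### 5.3 Binning

Bands with large weights have little source mass, so they can be binned more coarsely. Let
$$
\beta_k=\min\{\alpha,2^k\varepsilon\},\qquad B_k=\Big\lceil\sqrt{(\log n)/\beta_k}\,\Big\rceil+1 .
$$
Since $\beta_k\ge\varepsilon^2\ge1/n$, we have $B_k\le n$ and $B_k^{-2}\log B_k\le\beta_k$. Summing two geometric series and using (5) gives
$$
\tau\sum_k2^kB_k\le C\tau\sqrt{\log n}\left(\frac U{\sqrt\alpha}+\sqrt{\frac U\varepsilon}\right)\le\varepsilon^2.\tag{10}
$$
Let $p_k$ and $\hat p_k$ be the true and empirical source masses of $\mathcal X_k$. We have $2^k\le1+2\omega$ on $\mathcal X_k$, and $\mathbb E_p\omega\le2$. With (9) and (10), these imply
$$
\sum_k2^kp_k\le5,\qquad\sum_k2^k\hat p_k\le C.\tag{11}
$$

In each band, apply Lemma 1 with $B=B_k$ to the empirical conditional distribution of $(t,z)$. A band with no unlabeled examples forms a single bin with forecast $0$. Let $\mathbf 1_{kj}$ indicate that an example lies in band $k$ and receives index $j$. Expectations, including $\hat{\mathbb E}$, now also average over the plans.

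Let $u_{kj}$ be the corresponding knot. For $k\ge1$, we move it to the weighted mean
$$
\bar u_{kj}=\hat{\mathbb E}[zt\mathbf 1_{kj}]\,/\,\hat{\mathbb E}[z\mathbf 1_{kj}].
$$
If $k=0$ or the denominator vanishes, we set $\bar u_{kj}=u_{kj}$. The forecast $v$ in this bin is $\bar u_{kj}$ rounded to $G$. This defines $\hat f$.

For $k\ge1$, we have $\hat{\mathbb E}[z(t-\bar u_{kj})\mathbf 1_{kj}]=0$. Since $\frac12<z\le1$ in these bands, and a weighted mean minimizes weighted squared error, we also have
$$
|\bar u_{kj}-u_{kj}|\,\hat{\mathbb E}\mathbf 1_{kj}\le2\big|\hat{\mathbb E}[z(t-u_{kj})\mathbf 1_{kj}]\big|,
\qquad
\hat{\mathbb E}[(t-\bar u_{kj})^2\mathbf 1_{kj}]\le2\,\hat{\mathbb E}[(t-u_{kj})^2\mathbf 1_{kj}].
$$
Rounding moves each value by at most $1/n\le\min\{\varepsilon,\beta_k\}$. Lemma 1 therefore gives, in every band,
$$
\sum_j\big|\hat{\mathbb E}[(t-v)\mathbf 1_{kj}]\big|\le C\hat p_k2^k\varepsilon,\qquad
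\sum_j\big|\hat{\mathbb E}[z(t-v)\mathbf 1_{kj}]\big|\le C\hat p_k\varepsilon,\tag{12}
$$
$$
\hat{\mathbb E}[(t-v)^2\mathbf 1_{\mathcal X_k}]\le C\hat p_k\alpha.\tag{13}
$$
For $k=0$, the second bound in (12) uses $\beta_0\le\varepsilon$.

### 5.4 Main Result

**Calibration.** Fix a draw of the plans. It partitions $\mathcal X_k\times G$ into at most $9B_k$ rectangles, on each of which the index and the forecast are constant. On such a rectangle, (6) and (9) give, for $m\in\{1,z\}$,
$$
\big|\mathbb E_p[m\mathbf 1_R(y-v)]-\hat{\mathbb E}[m\mathbf 1_R(t-v)]\big|\le C\big(\sqrt{p(R)\tau}+\tau\big).
$$
Sum over the rectangles using Cauchy–Schwarz, and then average over the plans. This yields
$$
\sum_j\big|\mathbb E_p[m(y-v)\mathbf 1_{kj}]-\hat{\mathbb E}[m(t-v)\mathbf 1_{kj}]\big|\le Ce_k,\qquad e_k=\sqrt{B_kp_k\tau}+B_k\tau .
$$
By (10), (11) and Cauchy–Schwarz, $\sum_k2^ke_k\le\sqrt5\,\varepsilon+\varepsilon^2$. Recall that $\omega=2^kz$ on $\mathcal X_k$. Using (11) and (12), we get
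$$
\sum_{k,j}\big|\mathbb E_p[(y-v)\mathbf 1_{kj}]\big|\le C\varepsilon,\qquad
\sum_{k,j}\big|\mathbb E_p[\omega(y-v)\mathbf 1_{kj}]\big|\le C\varepsilon .
$$
The first sum bounds $\mathrm{ECE}_p(\hat f)$. Since $\mathbb E_p|\omega-w|\le\Delta+1/n$, the second gives $\mathrm{ECE}_q(\hat f)\le C\varepsilon+\Delta$.

**Accuracy.** Sum (7) over the same rectangles, apply (9), and average over the plans. By (13),
$$
\mathbb E_p\big[m\mathbf 1_{\mathcal X_k}\big((v-y)^2-(t-y)^2\big)\big]\le C(\hat p_k\alpha+B_k\tau).
$$
For the source, take $m=1$ and sum over $k$. For the target, take $m=z$, multiply by $2^k$, and sum. By (10), (11) and $\varepsilon^2\le\alpha$, both sums are at most $C\alpha$. Now add (8), noting that $U\tau\le\varepsilon^2$. For every $f\in\mathcal F$, we get
$$
\mathrm{Br}_p(\hat f)-\mathrm{Br}_p(f)\le C\alpha,\qquad\mathrm{Br}_q(\hat f)-\mathrm{Br}_q(f)\le C\alpha+\Delta .
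$$
In the second bound we replaced $\omega$ by $w$, using $|(v-y)^2-(f-y)^2|\le1$.

Running the algorithm with $\varepsilon/C$ and $\alpha/C$ proves our main upper bound.

**Theorem 1.** *Let $U\ge2$, $0<\varepsilon\le1$, $\varepsilon^2\le\alpha\le1$ and $0<\delta\le\frac12$. Let $\mathcal F$ be finite, and let $\hat w:\mathcal X\to[0,U]$ be fixed with $\Delta=\mathbb E_p|\hat w-w|\le1$. Suppose that $n$ satisfies (5). From $n$ labeled and $n$ unlabeled source examples, the algorithm outputs a randomized forecaster that, with probability at least $1-\delta$, is*
$$
(\varepsilon,\alpha)\text{-good on }p\qquad\text{and}\qquad(\varepsilon+\Delta,\ \alpha+\Delta)\text{-good on }q.
$$
*Training and prediction use a number of arithmetic operations, and of evaluations of $\hat w$ and members of $\mathcal F$, that is polynomial in $n$ and $|\mathcal F|$.*

With known weights $w\le U$, we have $\Delta=0$. With a source-discriminator $\hat g$ taking values in $[\frac1{1+U},1]$, as in Park et al. (2020), we take $\hat w=1/\hat g-1$. As long as $\Delta\le1$, its error affects only the target guarantee.

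## 6 Lower Bounds

In this section the learner knows all covariate distributions exactly, and hence all weights. It may output a randomized forecaster. It must succeed with probability at least $2/3$ on every instance.

### 6.1 Resolving Points Costs Labels

Take covariates $x_1,\dots,x_N$, and let $r$ be uniform on them. Set
$$
t_l=\frac14+\frac{l-1/2}{2N},\qquad\eta_l=\Pr(y=1\mid x_l)=t_l+\xi\sigma_l,\qquad\xi=100\varepsilon,
$$
where $\sigma\in\{\pm1\}^N$ is unknown and $\varepsilon\le10^{-4}$. Suppose that the source satisfies $p(x_l)\le\rho/N$. Any remaining source mass lies on a point $x_0$ where $y=1$.

Let $i(v)$ be the index of the $t_l$ nearest to $v$, with ties broken downward. A forecaster *resolves* the points if $\Pr_r(i(v)\ne l)\le0.01$, where $x_l$ is its input. For $N=1$ this always holds.

Suppose that a resolving forecaster has $\mathrm{ECE}_r\le\varepsilon$ under both $\sigma$ and $\sigma'$, and that these differ in a fraction $d$ of their coordinates. Apply the test $\varphi(v)=(\sigma_{i(v)}-\sigma'_{i(v)})/2$ under each and subtract:
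$$
2\varepsilon\ge\xi\,\mathbb E_r[(\sigma_l-\sigma'_l)\varphi(v)]\ge2\xi(d-0.02).
$$
Hence $d\le0.03$. Now suppose that a learner outputs a resolving forecaster with $\mathrm{ECE}_r\le\varepsilon$ with probability at least $2/3$. Estimate $\sigma$ by any sign vector under which this forecaster has $\mathrm{ECE}_r\le\varepsilon$, and arbitrarily if there is none. The expected fraction of wrong signs is at most $1/3+0.03<0.4$.

On the other hand, $\eta_l\in[\frac18,\frac78]$. Flipping one sign therefore changes the law of the sample by a KL divergence of at most
$$
n\cdot\frac\rho N\cdot\frac{(2\xi)^2}{7/64}\le\frac{40n\rho\xi^2}N .
$$
If this is at most $0.08$, Pinsker's inequality bounds the total variation distance by $0.2$. For uniform $\sigma$, every estimator then gets each sign wrong with probability at least $0.4$. This is Assouad's argument, and the contradiction proves the following.

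**Lemma 3.** *Suppose that for every $\sigma$, with probability at least $2/3$, a learner's output resolves the points and has $\mathrm{ECE}_r\le\varepsilon$. Then $n\ge cN/(\rho\varepsilon^2)$.*

### 6.2 Two Domains

Let $U\ge2$, and take
$$
q=r,\qquad p(x_l)=\frac{4t_l}{NU},\qquad p(x_0)=1-\frac2U .
$$
Then $w\le U$, and we may take $\rho=3/U$. Let $D=\mathbb E_q(v-t_l)^2$. If $i(v)\ne l$, then $|v-t_l|\ge1/(4N)$. By Markov's inequality, a forecaster resolves the points whenever $16N^2D\le0.01$.

First, suppose that the forecaster is $(\varepsilon,\alpha)$-good on $q$ for the single reference $f(x_l)=t_l$, where $\alpha\ge\varepsilon^2$. Its excess Brier score is $\mathbb E_q(v-\eta_l)^2-\xi^2$. Thus $D\le2\alpha+4\xi^2\le C\alpha$, and Lemma 3 applies with $N=\max\{1,\lfloor c/\sqrt\alpha\rfloor\}$.

Second, suppose instead that its ECE is at most $\varepsilon$ on both $p$ and $q$. Since $y-v\ge0$ at $x_0$,
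$$
U\varepsilon\ \ge\ \frac U4\,\mathbb E_p[y-v]-\mathbb E_q[v(y-v)]\ \ge\ \mathbb E_q[(t_l-v)(\eta_l-v)]\ \ge\ \frac{D-\xi^2}2 .
$$
Thus $D\le3U\varepsilon$, and Lemma 3 applies with $N=\max\{1,\lfloor c/\sqrt{U\varepsilon}\rfloor\}$. We have proved the following.

**Theorem 2.** *Let $U\ge2$, $0<\varepsilon\le10^{-4}$ and $\varepsilon^2\le\alpha\le1$. Consider instances with known covariate distributions, $w\le U$ and $|\mathcal F|=1$, and learners that succeed with probability at least $2/3$. In the worst case:*

*(a) being $(\varepsilon,\alpha)$-good on $q$ alone requires $cU\varepsilon^{-2}\alpha^{-1/2}$ source labels;*

*(b) having ECE at most $\varepsilon$ on both $p$ and $q$ requires $c\,(U\varepsilon^{-2}+\sqrt U\,\varepsilon^{-5/2})$ source labels.*

Together, (a) and (b) match (5) up to its logarithmic factor. When $\alpha\le U\varepsilon$, part (a) alone does so, and the source guarantee costs at most that factor.

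### 6.3 Three Domains

Collina et al. (2026) force a forecaster to resolve ordered points by expressing thresholds on the points in terms of polylogarithmically many groups. We do this with only two weights and the constant function.

**Chains.** A *chain* is a sequence of triples $(a_l,b_l,s_l)$ such that
$$
M(i,l)=b_l-b_i-s_i(a_l-a_i)
$$
is at least $1$ for $l>i$ and at most $-1$ for $l<i$. That is, the line of slope $s_i$ through $(a_i,b_i)$ separates the earlier points from the later ones with vertical margin $1$.

A chain of length $N$ on a single vertical line has $\max|M|\ge N-1$. We construct planar chains that do polynomially better. The recursion uses the translations and dilations of the Heisenberg group. It was suggested by the vertical curves of Hausdorff dimension greater than two constructed by Antonelli and Young (2024).

For each $k\ge1$, with $d=100^k$, we construct a chain of length $15000^k$ such that
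$$
0\le a_l\le\frac d{99},\qquad-\frac{5d}{99}\le s_l\le0,\qquad|M|\le0.9\,d^2-1.\tag{14}
$$

For $k=1$, go through $j=0,\dots,1499$. For each $j$, list first the five triples $(0,\,6j+e,\,-e)$ and then the five triples $(1,\,6j+e,\,e-6)$, each in the order $e=1,\dots,5$.

On each of the two vertical lines, the points appear in order of increasing integer height. A line of the first kind meets $\{a=1\}$ at height $6j$, and a line of the second kind meets $\{a=0\}$ at height $6j+6$. In both cases, this is an unused integer height lying between the earlier and the later points on that vertical line. So we have a chain. All points have heights in $[1,8999]$ and all crossings have heights in $[0,9000]$, which gives (14).

Now suppose that chain $k$ has been constructed, and let $d=100^k$. For each triple $(\bar a,\bar b,\bar s)$ of chain $1$ and each triple $(a,b,s)$ of chain $k$, form
$$
\big(d\bar a+a,\ \ d^2\bar b+b+d\bar sa,\ \ d\bar s+s\big).
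$$
Order these lexicographically, with the index in chain $1$ first. For two of them, the second marked by primes, expanding the definition gives
$$
M=d^2M_1+M_k+d(\bar s'-\bar s)a'-d\,s(\bar a'-\bar a),
$$
where $M_1$ and $M_k$ are the corresponding values in chains $1$ and $k$.

If the indices in chain $1$ agree, then $M=M_k$. Otherwise $1\le|M_1|\le8999$, while the last three terms have total magnitude at most
$$
0.9\,d^2-1+\frac{4d^2}{99}+\frac{5d^2}{99}\le d^2-1 .
$$
So $M$ has the sign of $M_1$, and $1\le|M|\le9000d^2-1=0.9(100d)^2-1$. The coordinate bounds follow from $d+d/99=100d/99$. This completes the induction.

**From chains to targets.** Take chain $k$, and let $N=15000^k$ and $d=100^k$. Use the instance of Section 6.1 with $p=r$, so that $\rho=1$. The functions $g_1(x_l)=a_l/d$ and $g_2(x_l)=M(1,l)/d^2$ take values in $[0,1]$. Define two targets $q_1,q_2$ by the weights
$$
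w_j=1+\tfrac12(g_j-\mathbb E_pg_j)\in[\tfrac12,\tfrac32].
$$
Since $M(i,l)=M(1,l)-M(1,i)-(s_i-s_1)(a_l-a_i)$, we have
$$
\frac{M(i,l)}{d^2}=2\big(w_2(x_l)-w_2(x_i)\big)-2\,\frac{s_i-s_1}{d}\big(w_1(x_l)-w_1(x_i)\big).
$$
For fixed $i$, this is a linear combination of $1$, $w_1(x_l)$ and $w_2(x_l)$, with coefficients of magnitude at most $6$, $2$ and $2$. Setting $i=i(v)$ makes the coefficients functions of the forecast. Hence, if the ECE is at most $\varepsilon$ on each of $p$, $q_1$ and $q_2$, then
$$
\mathbb E_p\big[M(i(v),l)\,(\eta_l-v)\big]\le10d^2\varepsilon.\tag{15}
$$

Suppose that $8000Nd^2\varepsilon\le1$, which implies $\xi\le1/(8N)$. When $l=i(v)$, the integrand in (15) is zero. When $l\ne i(v)$, the difference $t_l-v$ has the sign of $l-i(v)$ and magnitude at least $1/(4N)$. Then $\eta_l-v$ has the same sign and magnitude at least $1/(8N)$, so the integrand is at least $1/(8N)$. Therefore
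$$
\Pr_p(i(v)\ne l)\le80Nd^2\varepsilon\le0.01,
$$
and the forecaster resolves the points.

Finally, choose the largest $k$ with $8000Nd^2\varepsilon\le1$. We have $Nd^2=(1.5\cdot10^8)^k$ and $15000>(1.5\cdot10^8)^{0.51}$, so $N\ge c\,\varepsilon^{-0.51}$. Lemma 3 now gives the separation.

**Theorem 3.** *For every sufficiently small $\varepsilon$, there are known covariate distributions $p,q_1,q_2$, with both importance weights in $[\frac12,\frac32]$, such that the following holds. Suppose that for every common labeling distribution, with probability at least $2/3$, a learner outputs a possibly randomized forecaster with ECE at most $\varepsilon$ on all three. Then it uses at least $c\,\varepsilon^{-2.51}$ source labels.*

By Theorem 1, the source together with either one of these targets needs only $\tilde O(\varepsilon^{-5/2})$ labels. We have not optimized the exponent $2.51$.

## 7 Conclusion

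For binary outcomes, randomized forecasters and known bounded weights, we have determined up to logarithms how many labels are needed to be calibrated and accurate both before and after a covariate shift. When the two tolerances are equal, keeping the source guarantee is essentially free, whereas adding a second target raises the exponent. We have not determined the exact exponent for three domains. Our upper bound also does not cover deterministic forecasters or the calibration of full multi-class probability vectors.
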